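# Geometric Global Convergence for Variational Bilevel Estimation of Exponential Random Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi (2025) casts mean-field maximum likelihood for exponential random graph models as a bilevel program. That paper proves that an averaged stationarity measure is $O(T^{-1/4})$ after $T$ iterations, provided a ridge penalty makes the lower level strongly convex. I give a deterministic algorithm whose *global optimality gap* is $O(e^{-T/(5d^2)})$, where $d$ is the number of parameters. Its total running time is polynomial in $T$ and the number of nodes. In Choi's setting it gives the same geometric rate for the stationarity measure. It also covers all models with nonnegative coefficients on connected subgraph counts and arbitrary bounded dyadic covariates. There it needs no penalty, convexity, Polyak–Łojasiewicz inequality or unique lower-level solution. The key is that pinning a single link probability restores global quadratic growth. Some restriction on signs is necessary: with a fixed negative triangle coefficient, the lower-level problem is NP-hard. I also show that Choi's own algorithm converges at rate $O(1/T)$.

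## 1 Introduction

Exponential random graph models (ERGMs) let the probability of a network depend both on the attributes of its members and on patterns such as triangles. Their normalizing constant is a sum over all networks. Mele and Zhu (2023) replace it by a mean-field approximation, which is itself an optimization over link probabilities $\mu$. Choi (2025) writes the resulting estimator as

$$\min_{\theta\in\Theta}F(\theta)\qquad\text{subject to}\qquad \mu\in\arg\min_{\mu'}f(\theta,\mu'),$$

and solves it with the Variational Regularized Bilevel Estimation Algorithm (VRBEA).

The difficulty is that $f(\theta,\cdot)$ is nonconvex when links reinforce each other strongly. Choi's analysis avoids this by adding a penalty large enough to make $f(\theta,\cdot)$ strongly convex, which changes the estimator. This paper solves the nonconvex problem itself, globally and at a geometric rate.

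Section 2 lists the contributions and related work. Section 3 sets up the model, and Section 4 reviews VRBEA. Section 5 gives the new algorithm, Section 6 states the theorems, and Section 7 concludes. All proofs are in Appendix A.

## 2 Contributions and literature review

### 2.1 Contributions

First, and mainly, I reach global accuracy $\delta$ in $O(d^2\log(1/\delta))$ outer iterations and in total time polynomial in $n$ and $\log(1/\delta)$ (Theorem 2). Choi's bound requires $O(\delta^{-4})$ iterations to reach stationarity $\delta$, under stronger assumptions. The new guarantee is uniform across phase transitions and critical points. To my knowledge, the earlier methods that apply to this nonconvex lower level need time polynomial in $1/\delta$.

Second, I prove a *pinning inequality* (Lemma 2) that replaces the Polyak–Łojasiewicz (PL) assumption. It bounds the distance to any global minimizer in terms of the objective gap and the error in one coordinate.

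Third, I sharpen the rate of VRBEA itself to $O(1/T)$, with a constant step size and a fixed number of inner steps (Theorem 1). So the rate $T^{-1/4}$, which Choi describes as optimal, is not optimal even for that algorithm.

Fourth, I show that Theorem 2 cannot extend to all negative triangle coefficients unless P = NP (Theorem 3).

### 2.2 Related literature

#### 2.2.1 Mean-field computation

With nonnegative coefficients, Chatterjee and Diaconis (2013) reduce the limiting variational problem of a homogeneous ERGM to a scalar one. Magnanini (2026) treats block structure. These reductions use symmetries that general covariates destroy.

For Ising models, Jain, Koehler and Mossel (2018) obtain time polynomial in $\log(1/\delta)$ in the convex regime. Koehler (2019) analyzes ferromagnets whose fields have one sign. For arbitrary fields he obtains time polynomial in $1/\delta$ by discretization. Bach (2019) and Axelrod, Liu and Sidford (2020) obtain polynomial dependence on $1/\delta$ for general continuous submodular functions. These are the closest results. I use their discretization idea, but only on a grid that does not depend on $\delta$.

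The pinning inequality is a global, nonlinear form of the fact that proper principal submatrices of an irreducible M-matrix are nonsingular (Berman and Plemmons, 1994). The reduction to one variable that follows is of Lyapunov–Schmidt type. Weller and Domke (2016) study a different operation, clamping a binary variable, to improve the approximation itself.

Bannister, Devanny and Eppstein (2014) prove hardness for ERGM partition functions using weights that grow with $n$. Theorem 3 uses bounded weights in the dense scaling.

#### 2.2.2 Bilevel optimization

VRBEA is based on Liu et al. (2022), from which it inherits the rate $T^{-1/4}$. Cao et al. (2025) obtain $T^{-1/2}$ for a related dynamic barrier method. With a strongly convex lower level, other algorithms reach stationarity at rate $1/T$ up to logarithms (Ji, Yang and Liang, 2021; Chen, Ma and Zhang, 2025). Xiao and Chen (2024) prove global convergence under PL conditions on a penalized objective.

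Cutting planes for a low-dimensional outer variable are standard. Gladin et al. (2021) use them when the inner maximization is strongly concave. My outer loop follows that scheme, and the new part is the inner solver.

## 3 The ERGM and its mean-field likelihood

Let $E$ be the set of the $N=\binom n2$ dyads. Two distinct dyads are *adjacent* if they share a node. Each dyad $e$ has a covariate vector $X_e$.

Fix connected graphs $H_1,\dots,H_{\bar k}$, where $H_k$ has $v_k$ nodes and $m_k\ge2$ edges, and let $n\ge\max_k v_k$. For $\theta=(\vartheta,\beta)\in\mathbb R^d$ and $\mu\in[0,1]^E$, define $S(\mu)\in\mathbb R^d$ by

$$\langle\theta,S(\mu)\rangle=\sum_e\nu_e\mu_e+\sum_k\beta_k\,n^{2-v_k}\sum_{C\cong H_k}\ \prod_{e\in C}\mu_e,\qquad \nu_e=\langle\vartheta,X_e\rangle .$$

Here $C$ ranges over the copies of $H_k$ in the complete graph. Two-stars and triangles give Choi's specification. The ERGM gives a network $g\in\{0,1\}^E$ probability proportional to $\exp\langle\theta,S(g)\rangle$.

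Let $I(x)=x\log x+(1-x)\log(1-x)$, and let $\epsilon\ge0$ be the penalty. For an observed network $g$, put

$$f(\theta,\mu)=\frac1{n^2}\Big\{\sum_e\big[I(\mu_e)+\epsilon\mu_e^2\big]-\langle\theta,S(\mu)\rangle\Big\},\qquad f^*(\theta)=\min_\mu f(\theta,\mu),$$

$$F(\theta)=-n^{-2}\langle\theta,S(g)\rangle-f^*(\theta),\qquad q(\theta,\mu)=f(\theta,\mu)-f^*(\theta).$$

These are Choi's lower-level objective, value function, upper-level objective and constraint. The choice $\epsilon=0$ gives the unpenalized mean-field estimator. The function $F$ is convex, because it is a maximum of affine functions.

The parameter space $\Theta$ is compact and convex, and $F^*=\min_\Theta F$. Fix an integer $B\ge1$ that bounds $\epsilon$, $\max_e|\nu_e|$ and $\sum_k2m_k^3|\beta_k|$ on $\Theta$. Set

$$\zeta=2^{-6B-2},\qquad \mathcal U=[\zeta,1-\zeta]^E .$$

By Lemma 5, all lower-level minimizers are interior to $\mathcal U$. Vector norms are Euclidean and matrix norms are operator norms.

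## 4 Regularized bilevel estimation and its limitations

### 4.1 VRBEA

Regard $\nabla F$ as a vector in $(\theta,\mu)$-space with zero $\mu$-block. Fix $\eta>0$ and define

$$\lambda(a)=\max\{0,\ \eta-\langle\nabla F,a\rangle/\|a\|^2\},\qquad \lambda(0)=0 .$$

At $(\theta_t,\mu_t)$, VRBEA takes $K$ projected gradient steps of size $\alpha$ on $f(\theta_t,\cdot)$, starting from $\mu_t$ and ending at $\mu_t^{(K)}$. It then sets

$$a_t=\nabla f(\theta_t,\mu_t)-\big(\nabla_\theta f(\theta_t,\mu_t^{(K)}),0\big),\qquad v_t=\nabla F(\theta_t)+\lambda(a_t)a_t,$$

and moves to $(\theta_t,\mu_t)-\xi v_t$. Progress is measured by

$$\mathcal K=\|\nabla F+\lambda(\nabla q)\nabla q\|^2+q .$$

Choi's main theorem states that $T^{-1}\sum_{t<T}\mathcal K_t=O(T^{-1/4})$ for $\xi=T^{-1/2}$. Its proof takes $K$ of order $\log T$.

### 4.2 Limitations

Consider the two-star model with $\nu_e=\epsilon-\beta(n-2)/n$. Then $f$ is invariant under $\mu\mapsto1-\mu$, so $\mu\equiv1/2$ is stationary. The Hessian of $n^2f$ there has the eigenvalue $4+2\epsilon-2\beta(n-2)/n$. Once this is negative, the minimizer is not unique and the PL inequality fails.

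When minimizers are not unique, $F$ need not be differentiable, so $\mathcal K$ may be undefined. I therefore use the global gap

$$\mathcal E(\theta,\mu)=F(\theta)-F^*+q(\theta,\mu).$$

It vanishes exactly at the global solutions of the bilevel problem.

## 5 Description of algorithm

**Algorithm 1 (outer loop).** Given $T$, set $\delta=e^{-T/(5d^2)}$ and start from a ball containing $\Theta$. For $t=0,\dots,T-1$, let $\theta_t$ be the center of the current ellipsoid.

1. If $\theta_t\notin\Theta$, take $c_t\ne0$ with $\langle c_t,\theta-\theta_t\rangle\le0$ on $\Theta$.
2. If $\theta_t\in\Theta$, use Algorithm 2 to find $\mu_t\in\mathcal U$ with $q(\theta_t,\mu_t)\le\delta$. Set $c_t=n^{-2}(S(\mu_t)-S(g))$. Record $\ell_t=-n^{-2}\langle\theta_t,S(g)\rangle-f(\theta_t,\mu_t)$ to within $\delta$. Leave the loop if $c_t=0$.
3. Update the ellipsoid, retaining the half where $\langle c_t,\theta-\theta_t\rangle\le0$.

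Return the pair $(\hat\theta,\hat\mu)$ with the smallest recorded value.

For the inner solver, fix $\theta$ and write $h=n^2f(\theta,\cdot)$. Call $\theta$ *strongly attractive* if all $\beta_k\ge0$ and $\sum_k2m_k^2\beta_k>4$. Fix any dyad $o$, and write $\mu=(s,y)$ with $s=\mu_o$. Let

$$\Lambda=C_0n^2\zeta^{-\max_km_k},\quad \omega=\Lambda^{-24},\quad \mathcal G=\omega\mathbb Z\cap[\zeta,1-\zeta],\quad M=\lceil\log_2(8\Lambda/\delta)\rceil,\quad \tau=6^{-M}\delta/8 .$$

The integer $C_0\ge100$ depends only on the graphs $H_k$ and is fixed in Lemma 5.

The routine $\mathrm{Descend}(s,y)$ takes $\lceil\Lambda^{11}\log(1/\tau)\rceil$ projected gradient steps of size $1/\Lambda$ on $h(s,\cdot)$, starting from $y$. Each step is computed to within $\tau\Lambda^{-23}$. The routine returns the final point of $\mathcal U$ and its $h$-value to within $\tau/2$.

**Algorithm 2 (lower level).** If $\theta$ is not strongly attractive, minimize $h$ on $\mathcal U$ by the ellipsoid method. Otherwise, do the following for every $a\in\mathcal G\setminus\{\zeta,1-\zeta\}$.

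1. Find $y^a$ minimizing $h(a,\cdot)$ over $\mathcal G^{N-1}$ to within $\omega^2$, by submodular minimization.
2. Run $\mathrm{Descend}(s,y^a)$ at $M+1$ equally spaced points $s$ of $J_a=[a-\omega,a+\omega]$, endpoints included. Interpolate the values by a polynomial $p_a$ of degree at most $M$.
3. Find $s_a$ minimizing $p_a$ on $J_a$ to within $\delta/8$, and keep $\mathrm{Descend}(s_a,y^a)$ as a candidate.

Return the candidate with the smallest computed value.

## 6 Theoretical analysis of algorithm

### 6.1 Assumptions

**Assumption 1 (Input).** The covariates and $\epsilon$ are rational. The set $\Theta$ contains a ball of radius $r_\Theta$, lies in a given ball of radius $R_\Theta$, and has a polynomial-time separation routine. A rational box with nonempty interior qualifies.

**Assumption 2 (Attraction or convexity).** For each $\theta\in\Theta$, either all $\beta_k\ge0$ or $f(\theta,\cdot)$ is convex on $\mathcal U$.

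The covariate effects $\nu_e$ may have any signs. In the edge–triangle model, diagonal dominance shows that Assumption 2 allows every triangle coefficient in $[-2-\epsilon,\infty)$.

The last assumption is the one from which Choi derives the projected PL inequality. It implies Assumption 2, and I use it only for statements about $\mathcal K$.

**Assumption 3 (Choi's setting).** For some $\rho>0$, $f(\theta,\cdot)$ is $\rho$-strongly convex on $\mathcal U$ for all $\theta\in\Theta$.

Under Assumption 3 the minimizer $\mu^*(\theta)$ is unique and Lipschitz. Danskin's theorem then gives $\nabla F=n^{-2}(S(\mu^*(\theta))-S(g))$. Let $L$ be a common Lipschitz constant of $\nabla f$, $\nabla F$ and $\nabla q$ on $\Theta\times\mathcal U$, and put $\kappa=2L/\rho$.

### 6.2 Theorems

The outer step of VRBEA is not projected, and Choi's proof uses smoothness at every iterate. The first theorem makes the resulting domain requirement explicit.

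**Theorem 1 (Rate of VRBEA).** Let Assumption 3 hold, and suppose the iterates stay in $\Theta\times\mathcal U$. Put $\gamma=\eta\kappa^2/2+1/\eta$ and $\Phi=F+\gamma q$. Choose positive step sizes and $K$ with

$$\alpha\le1/L,\qquad (1-\alpha\rho)^K\le1/(\gamma\kappa),\qquad \xi\le1/(4L(1+\gamma)).$$

Then there is $c=c(L,\rho,\eta)>0$ with $\Phi_{t+1}-\Phi_t\le-c\,\xi\,\mathcal K_t$ for all $t$. Consequently,

$$\frac1T\sum_{t<T}\mathcal K_t\le\frac{\Phi_0-F^*}{c\,\xi\,T}.$$

This is $O(T^{-1/2})$ for Choi's step size and $O(1/T)$ for a constant one. The latter order is exact whenever $\mathcal K_0>0$, because the average is at least $\mathcal K_0/T$.

The second theorem is the main result.

**Theorem 2 (Geometric global convergence).** Let Assumptions 1 and 2 hold, with any $\epsilon\ge0$, and let $T\ge5d^2\log(2R_\Theta/r_\Theta)$.

(a) Algorithm 1 returns $(\hat\theta,\hat\mu)\in\Theta\times\mathcal U$ with

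$$\mathcal E(\hat\theta,\hat\mu)\le16B\,\frac{R_\Theta}{r_\Theta}\,e^{-T/(5d^2)} .$$

(b) For fixed graphs $H_k$, the total number of bit operations, including all inner work, is polynomial in $n$, $T$, $2^B$ and the input length.

(c) Suppose also that Assumption 3 holds. If $\nabla F$ vanishes somewhere in $\Theta$, then

$$\mathcal K(\hat\theta,\hat\mu)\le\big(1+2(1+\eta^2)L^2/\rho\big)\,\mathcal E(\hat\theta,\hat\mu).$$

Otherwise $\inf_{\Theta\times\mathcal U}\mathcal K>0$, and no algorithm can drive $\mathcal K$ to zero.

The bound in (a) does not involve $n$ and needs no curvature of $F$. The running time stays polynomial when $B=O(\log n)$.

**Theorem 3 (Negative transitivity is hard).** Consider the edge–triangle model with $\epsilon=0$, triangle coefficient $-10^4$, and one dyadic covariate $X_e=\nu_e\in[-10^4,10^4]$. Given the covariates, it is NP-hard to find $\mu$ with $q(\theta,\mu)\le1/(4n^2)$.

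Take $\Theta$ to be a ball of radius $n^{-3}$ around this parameter. Then $q$ varies by $O(n^{-3})$ over $\Theta$. So no algorithm achieves Theorem 2(a)–(b) without Assumption 2, unless P = NP.

## 7 Conclusion

For ERGMs with positive link externalities, the mean-field likelihood can be maximized globally at a geometric rate, with arbitrary bounded covariates and no penalty. With strong negative transitivity, even inverse-polynomial accuracy is NP-hard.

These are results about computation, and they do not establish statistical consistency. The polynomial in Theorem 2 has large degree. I have not tried to reduce it, and I report no simulations. A practical inner solver and the exact negative coefficient at which hardness begins remain open.

## References

- Axelrod, B., Liu, Y. P., Sidford, A. (2020). Near-optimal approximate discrete and continuous submodular function minimization. *SODA*.
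- Bach, F. (2019). Submodular functions: from discrete to continuous domains. *Mathematical Programming* 175.
- Bannister, M., Devanny, W., Eppstein, D. (2014). ERGMs are hard. arXiv:1412.1787.
- Basu, S., Pollack, R., Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*. Springer.
- Berman, A., Plemmons, R. (1994). *Nonnegative Matrices in the Mathematical Sciences*. SIAM.
- Cao, J., Jiang, R., Yazdandoost Hamedani, E., Mokhtari, A. (2025). On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155.
- Chatterjee, S., Diaconis, P. (2013). Estimating and understanding exponential random graph models. *Annals of Statistics* 41.
- Chen, L., Ma, Y., Zhang, J. (2025). Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*.
- Choi, Y. (2025). Variational regularized bilevel estimation for exponential random graph models. arXiv:2512.07176.
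- Gladin, E., Sadiev, A., Gasnikov, A., Dvurechensky, P., Beznosikov, A., Alkousa, M. (2021). Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434.
- Grötschel, M., Lovász, L., Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Jain, V., Koehler, F., Mossel, E. (2018). The mean-field approximation: information inequalities, algorithms, and complexity. arXiv:1802.06126.
- Ji, K., Yang, J., Liang, Y. (2021). Bilevel optimization: convergence analysis and enhanced design. *ICML*.
- Koehler, F. (2019). Fast convergence of belief propagation to global optima: beyond correlation decay. arXiv:1905.09992.
- Liu, B., Ye, M., Wright, S., Stone, P., Liu, Q. (2022). BOME! Bilevel optimization made easy: a simple first-order approach. *NeurIPS*.
- Magnanini, E. (2026). ERGMs on block models. arXiv:2602.16604.
- Mele, A., Zhu, L. (2023). Approximate variational estimation for a model of network formation. *Review of Economics and Statistics* 105.
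- Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory B* 80.
- Weller, A., Domke, J. (2016). Clamping improves TRW and mean field approximations. *AISTATS*.
- Xiao, Q., Chen, T. (2024). Unlocking global optimality in bilevel optimization: a pilot study. arXiv:2408.16087.

## Appendix A

I use three standard algorithmic results.

- **(F1)** Starting from a ball in $\mathbb R^d$, $T$ central ellipsoid cuts can be carried out in polynomial time and bit length. Each ellipsoid contains the retained half of its predecessor and has at most $e^{-1/(5d)}$ times its volume (Grötschel, Lovász and Schrijver, 1988, §3.2).
- **(F2)** A rational-valued submodular function on a product of finite chains can be minimized in time polynomial in the total length of the chains and the cost of an evaluation. This is minimization over a ring family (Schrijver, 2000).
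- **(F3)** The real roots of a nonzero rational univariate polynomial can be approximated in time polynomial in its encoding length and the number of bits requested (Basu, Pollack and Roy, 2006, Ch. 10). Applied to the derivative, this minimizes a polynomial on an interval to within $\delta$, at cost polynomial in the input length and $\log(1/\delta)$.

### Proof of Theorem 1

Drop the index $t$. Write $r=\|\mu-\mu^*(\theta)\|$ and $\lambda=\lambda(a)$.

Since $\nabla q=\nabla f(\theta,\mu)-\nabla f(\theta,\mu^*)$, we have $\|\nabla q\|\le Lr$. Each inner step contracts the distance to $\mu^*$ by the factor $1-\alpha\rho$. Hence $\|a-\nabla q\|\le L(1-\alpha\rho)^Kr$. The $\mu$-block of $a$ is $a_\mu=\nabla_\mu f$, so

$$\rho r\le\|a_\mu\|\le\|a\|\le2Lr,\qquad \|a-\nabla q\|\le\|a\|/(2\gamma).$$

Because $F$ does not depend on $\mu$, the $\mu$-block of $v$ is $\lambda a_\mu$. Therefore

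$$\lambda\|a\|\le\kappa\|v\|,\qquad \|\nabla F\|\le(1+\kappa)\|v\|. \tag{1}$$

By the definition of $\lambda$, $\langle a,v\rangle\ge\eta\|a\|^2$, with equality if $\lambda>0$. Smoothness and (1) give

$$F_{t+1}-F_t\le-\xi\|v\|^2+\xi\eta\kappa\|a\|\|v\|+\tfrac L2\xi^2\|v\|^2,$$

$$q_{t+1}-q_t\le-\xi\eta\|a\|^2+\tfrac{\xi}{2\gamma}\|a\|\|v\|+\tfrac L2\xi^2\|v\|^2 .$$

Add $\gamma$ times the second line to the first, and use

$$\eta\kappa\|a\|\|v\|\le\tfrac12\|v\|^2+\tfrac12\eta^2\kappa^2\|a\|^2,\qquad \tfrac12\|a\|\|v\|\le\tfrac18\|v\|^2+\tfrac12\|a\|^2 .$$

The choices of $\gamma$ and $\xi$ yield $\Phi_{t+1}-\Phi_t\le-\frac\xi4(\|v\|^2+\|a\|^2)$. By Lemma 1(a) and (1),

$$\mathcal K\le(1+\kappa)^2\|v\|^2+(\eta^2L^2+L/2)\rho^{-2}\|a\|^2 .$$

This proves the descent inequality. Summing it and using $\Phi_T\ge F^*$ completes the proof. ∎

### Proof of Theorem 2

By Lemma 4, every step with $\theta_t\in\Theta$ finds the required $\mu_t$. Since $f^*(\theta)\le f(\theta,\mu_t)$ and $f$ is affine in $\theta$,

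$$F(\theta)\ge\ell_t+\langle c_t,\theta-\theta_t\rangle\ \text{ on }\Theta,\qquad F(\theta_t)=\ell_t+q(\theta_t,\mu_t). \tag{2}$$

The proof of Lemma 5 gives $|\langle\theta,S(\mu)\rangle|\le2BN$, so $|F|\le3B$ on $\Theta$.

Let $\theta^*$ minimize $F$ on $\Theta$. Put $s=2\delta R_\Theta/r_\Theta\le1$ and $\Theta_s=\theta^*+s(\Theta-\theta^*)\subseteq\Theta$. By convexity, $F\le F^*+6Bs$ on $\Theta_s$.

Suppose the loop runs for all $T$ steps. By (F1), the last ellipsoid has at most the volume of a ball of radius $\delta R_\Theta$. The set $\Theta_s$ contains a ball of twice that radius. So $\langle c_t,\theta'-\theta_t\rangle>0$ for some $t$ and some $\theta'\in\Theta_s$. Such a cut cannot come from step 1, so $\theta_t\in\Theta$. Then (2) gives $\ell_t\le F^*+6Bs$. If instead the loop stops with $c_t=0$, then (2) gives $\ell_t\le F^*$.

Values are recorded to within $\delta$, so the selected index $\hat t$ has $\ell_{\hat t}\le F^*+6Bs+2\delta$. Hence

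$$\mathcal E(\hat\theta,\hat\mu)=\ell_{\hat t}-F^*+2q(\hat\theta,\hat\mu)\le6Bs+4\delta\le16B\delta R_\Theta/r_\Theta .$$

This proves (a). Part (b) follows from (F1) and Lemma 4, because $\log(1/\delta)\le T$. Part (c) follows from Lemma 1, the continuity of $\nabla F$ and the compactness of $\Theta$. ∎

### Proof of Theorem 3

I reduce from unweighted Max-Cut. Each vertex of the instance becomes a node that prefers to attach to one of two large groups, and its choice encodes its side of the cut.

Add isolated vertices so that the instance $G$ has a large even number $m$ of vertices, at least half of them isolated. Then some maximum cut has sides of equal size. Below, $C$ denotes absolute constants.

**Construction.** Let $b=10^4$. The nodes are the vertices $i$ of $G$ together with $W=W_+\cup W_-$, where $|W_\pm|=\ell=m^4$. Thus $n=2\ell+m$. Put $\chi_j=\pm1$ on $W_\pm$, and let $c=b\ell/n\in[b/3,b/2]$.

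For distinct $j,k\in W$, let $w_{jk}$ equal $p=21/(4c)$ across the groups and $p'=1/(4c)$ within a group. Note that $bp^2<1/16$. Set

$$\nu_{jk}=I'(w_{jk})+\frac bn\sum_{l\in W\setminus\{j,k\}}w_{jl}w_{lk},\qquad \nu_{ij}=\frac{11}4,\qquad \nu_{ii'}=\frac c2+\mathbf 1\{ii'\in G\}.$$

All these numbers lie in $[-b,b]$. Rounding them to within $n^{-3}$ changes $h=n^2f$ by at most $1/n$. It therefore suffices to recover a maximum cut from any $\mu$ with $h(\mu)\le\min h+1/3$.

Write $y$ for the variables inside $W$, $x^i\in[0,1]^W$ for those joining $i$ to $W$, and $z$ for those inside $V(G)$. Let $h_0(y)$ collect the terms of $h$ that involve only $y$. Let $\bar x_\pm$ be the mean of $x$ on $W_\pm$, and define

$$U(x)=\sum_j\big[I(x_j)-\tfrac{11}4x_j\big]+\ell\big[\tfrac{21}4\bar x_+\bar x_-+\tfrac18(\bar x_+^2+\bar x_-^2)\big].$$

Triangles inside $V(G)$ contribute $O(m^3/n)$, so

$$\begin{aligned}h={}&h_0(y)+\sum_i\Big[U(x^i)-\frac{bp'}{2n}\|x^i\|^2+\frac bn\sum_{j<k}(y-w)_{jk}x^i_jx^i_k\Big]\\&+\sum_{i<i'}\Big[I(z_{ii'})-\nu_{ii'}z_{ii'}+\frac bnz_{ii'}\langle x^i,x^{i'}\rangle\Big]+O(m^3/n).\end{aligned}\tag{3}$$

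**Step 1: convexity inside $W$.** If $y_e\ge2w_e$, then $\partial_eh\ge I'(y_e)-\nu_e\ge\log2-bp^2>0$. We may therefore truncate $y$ into $\mathcal Y=\prod_e[0,2w_e]$ without increasing $h$.

On $\mathcal Y$, the Hessian of $h_0$ has diagonal entries at least $1/(2w_e)$. Its off-diagonal row sums are at most $4bp\le1/(4w_e)$. Together with the choice of $\nu_{jk}$, this gives

$$\nabla^2h_0\succeq\operatorname{diag}\big(1/(4w_e)\big),\qquad \nabla h_0(w)=0. \tag{4}$$

**Step 2: two states for each vertex.** Write $\bar x_\pm=\frac12+a_\pm$ and $D(a)=I(\frac12+a)-\frac52a^2$. Since $I''\ge4$,

$$U(x)\ge\text{const}+\ell\big[D(a_+)+D(a_-)+\tfrac{21}8(a_++a_-)^2\big]+2\sum_\pm\sum_{j\in W_\pm}(x_j-\bar x_\pm)^2,$$

with equality when $x$ is constant on each group.

The function $D$ is even, and $D'$ is strictly convex on $[0,\frac12)$. Also $D'(0)=0$, $D'(\frac14)=\log3-\frac54<0$, and $D'(a)\to\infty$ as $a\to\frac12$. So $D$ has exactly two minimizers $\pm t$, both nondegenerate, with $t>\frac14$.

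The bracket is therefore minimized exactly at $(a_+,a_-)=\pm(t,-t)$. By compactness it grows quadratically away from these points. Hence, with $x^\pm=\frac12\pm t\chi$, $U^*=U(x^\pm)$ and an absolute constant $c_1>0$,

$$U(x)\ge U^*+c_1\min_\pm\|x-x^\pm\|^2 . \tag{5}$$

**Step 3: the energy of a cut.** For $\sigma\in\{\pm1\}^m$, let $\tilde h(\sigma,y,z)$ be (3) without its error term, evaluated at $x^i=x^{\sigma_i}$. Let $\tilde h^*(\sigma)$ be its minimum over $y\in\mathcal Y$ and $z$. Put $\Sigma=\sum_i\sigma_i$ and $\Gamma=2ct^2>400$.

We have $\frac bn\langle x^{\sigma_i},x^{\sigma_{i'}}\rangle=\frac c2+\Gamma\sigma_i\sigma_{i'}$. With $k=\mathbf 1\{ii'\in G\}$, minimizing over $z_{ii'}$ gives

$$-\log\big(1+e^{k-\Gamma\sigma_i\sigma_{i'}}\big)=\text{const}_k+J_k\sigma_i\sigma_{i'},\qquad J_k=\tfrac12\log\frac{1+e^{k+\Gamma}}{1+e^{k-\Gamma}} .$$

Here $J_0=\Gamma/2$ and $J_1-J_0\ge1/4$.

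The terms involving $y$ are $h_0(y)+\langle A^0+\Sigma A^1,y-w\rangle$, where

$$A^0_{jk}=\frac{bm}n\Big(\frac14+t^2\chi_j\chi_k\Big),\qquad A^1_{jk}=\frac{bt}{2n}(\chi_j+\chi_k).$$

Call their minimum $\Xi(\Sigma)$. At $\Sigma=0$ the minimizer $y^0$ is unique, so it is invariant under exchanging the two groups. This exchange negates $A^1$, so $\langle A^1,y^0-w\rangle=0$. The vector $A^1$ is supported on fewer than $\ell^2$ dyads, all with $w_e=p'$. By (4),

$$\Xi(\Sigma)-\Xi(0)\ge\sum_e\min_{u\in\mathbb R}\Big[\frac{u^2}{8w_e}+\Sigma A^1_eu\Big]\ge-2\Sigma^2\ell^2p'\frac{b^2t^2}{n^2}=-\frac{\Gamma\Sigma^2}4 .$$

Since $J_0\sum_{i<i'}\sigma_i\sigma_{i'}=\Gamma(\Sigma^2-m)/4$, we obtain

$$\tilde h^*(\sigma)=\text{const}+\big[\Xi(\Sigma)-\Xi(0)+\Gamma\Sigma^2/4\big]+(J_1-J_0)\sum_{ii'\in G}\sigma_i\sigma_{i'} .$$

The bracket is nonnegative and vanishes at $\Sigma=0$. A balanced maximum cut therefore minimizes $\tilde h^*$. Every cut that is not maximum exceeds this minimum by at least $1/2$.

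**Step 4: decoding.** Let $h(\mu)\le\min h+1/3$ with $y\in\mathcal Y$. Put $\sigma_i=\operatorname{sign}\langle\chi,x^i\rangle$, breaking ties arbitrarily. Then $x^{\sigma_i}$ is the nearer of $x^\pm$ to $x^i$. Let $u^i=x^i-x^{\sigma_i}$.

Replacing each $x^i$ by $x^{\sigma_i}$ changes the terms of (3) other than $U$ by at most $Cn^{-1/2}(m+\|y-w\|)\sum_i\|u^i\|$. Using (5) and minimizing over each $\|u^i\|$ gives

$$h(\mu)\ge\tilde h(\sigma,y,z)-C\frac mn\big(m^2+\|y-w\|^2\big). \tag{6}$$

Let $h_1=h_0(w)+mU^*$. By (4),

$$\tilde h\ge h_1+\|y-w\|^2/(8p)-Cm\|y-w\|-Cm^2,$$

while $\min h\le h_1+Cm^2$. For large $m$, (6) therefore forces $\|y-w\|\le Cm$. Also $\min h\le\min\tilde h^*+Cm^3/n$ by (3). Applying (6) again,

$$\tilde h^*(\sigma)\le\min\tilde h^*+\tfrac13+Cm^3/n<\min\tilde h^*+\tfrac12$$

for large $m$. By Step 3, $\sigma$ is a maximum cut. ∎

### Lemmata

**Lemma 1 (Comparison of measures).** Let Assumption 3 hold, and put $r=\|\mu-\mu^*(\theta)\|$.

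(a) We have $\rho r^2/2\le q\le Lr^2/2$ and

$$(1+\kappa)^{-2}\|\nabla F\|^2\le\mathcal K\le\|\nabla F\|^2+\eta^2L^2r^2+q .$$

(b) If $\nabla F$ vanishes somewhere in $\Theta$, then $\|\nabla F\|^2\le(2L^2/\rho)(F-F^*)$ on $\Theta$.

*Proof.* (a) The bounds on $q$ follow from strong convexity and smoothness. Let $v=\nabla F+\lambda(\nabla q)\nabla q$. The argument for (1) applies with $a=\nabla q$ and gives the lower bound on $\mathcal K$. If $\lambda(\nabla q)=0$, then $v=\nabla F$. Otherwise $v$ equals $\eta\nabla q$ plus the component of $\nabla F$ orthogonal to $\nabla q$. Since $\|\nabla q\|\le Lr$, the upper bound follows.

(b) Extend $F$ to $\mathbb R^d$ by taking the minimum in $f^*$ over $\mathcal U$. The extension is convex and has a stationary point in $\Theta$, so its minimum is $F^*$. The map $n^{-2}S=-\nabla_\theta f$ is $L$-Lipschitz. For $\theta\in\Theta$ and any $u\in\mathbb R^d$, it follows that

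$$F^*\le F(\theta+u)\le F(\theta)+\langle\nabla F(\theta),u\rangle+\max_{r\ge0}\big(L\|u\|r-\rho r^2/2\big).$$

The last term equals $L^2\|u\|^2/(2\rho)$. Now take $u=-\rho\nabla F(\theta)/L^2$. ∎

In Lemmas 2 and 3, $\theta$ is strongly attractive and $x^*=(s^*,y^*)$ is any global minimizer of $h$. Write $\Delta(x)=h(x)-h(x^*)$. Properties (R1)–(R3) are stated and verified in Lemma 5.

**Lemma 2 (Pinning inequality).** For every $x\in\mathcal U$,

$$\|x-x^*\|\le\Lambda^5\big(|x_o-s^*|+\sqrt{\Delta(x)}\big).$$

*Proof.* By (R1) and (R2), $h$ is convex in each coordinate, with second derivative at most $\Lambda$ and an interior minimizer. A step of $-\partial_eh(x)/\Lambda$ in coordinate $e$ does not pass that minimizer, so it stays in $\mathcal U$. It lowers $h$ by at least $(\partial_eh(x))^2/(2\Lambda)$. Since $x^*$ is a global minimizer,

$$|\partial_eh(x)|\le\sqrt{2\Lambda\Delta(x)} . \tag{7}$$

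Suppose first that $x\ge x^*$ or $x\le x^*$ coordinatewise. Let $u_e=|x_e-x_e^*|$, and let $\bar A$ be the average Hessian on the segment from $x^*$ to $x$. Since $\nabla h(x^*)=0$, we have $\bar Au=\pm\nabla h(x)$. If $e'$ is adjacent to $e$, then (R2), (R3) and (7) give

$$-\sqrt{2\Lambda\Delta(x)}\le(\bar Au)_e\le\Lambda u_e-u_{e'}/\Lambda .$$

Thus $u_{e'}\le\Lambda^2u_e+\Lambda\sqrt{2\Lambda\Delta(x)}$. Every dyad is within two adjacency steps of $o$. Applying the bound twice and using $N\le\Lambda$ gives

$$\|u\|\le\Lambda^{9/2}u_o+2\Lambda^4\sqrt{\Delta(x)} . \tag{8}$$

Now let $x$ be arbitrary. Let $x\vee x^*$ and $x\wedge x^*$ denote the coordinatewise maximum and minimum. The mixed partial derivatives of $h$ are nonpositive, so $h$ is submodular:

$$\Delta(x\vee x^*)+\Delta(x\wedge x^*)\le\Delta(x).$$

Both terms on the left are nonnegative, so each is at most $\Delta(x)$. Apply (8) to both points and use $x-x^*=(x\vee x^*-x^*)+(x\wedge x^*-x^*)$. This gives $\|x-x^*\|\le\Lambda^{9/2}|x_o-s^*|+4\Lambda^4\sqrt{\Delta(x)}$. ∎

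**Lemma 3 (Reduction to one variable).** Put $r=\Lambda^{-12}$ and $\varrho=\Lambda^{-23}$. There is a holomorphic function $\varphi$ on the disc $|s-s^*|<\varrho$ with these properties.

(a) We have $|\varphi|\le\Lambda$ and $\varphi(s^*)=h(x^*)$, and $\varphi$ is real for real $s$.

(b) For real $s$ in the disc and real $y_0$ with $\|y_0-y^*\|\le r$, the value returned by $\mathrm{Descend}(s,y_0)$ is within $\tau$ of $\varphi(s)$.

*Proof.* Apply Lemma 2 to $x=(s^*,y^*+tu)$ and let $t\to0$. This gives $\nabla^2_{yy}h(x^*)\succeq2\Lambda^{-10}\,\mathrm{Id}$.

Let $\Psi_s(y)=y-\Lambda^{-1}\nabla_yh(s,y)$. Its Jacobian in $y$ has norm at most $1-2\Lambda^{-11}$ at $x^*$. Consider the complex region $|s-s^*|<\varrho$, $\|y-y^*\|\le4r$. By (R2), the Jacobian there differs from its value at $x^*$ by at most $5r\le\Lambda^{-11}$. So $\Psi_s$ is a $(1-\Lambda^{-11})$-contraction on this region.

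Also $\|\Psi_s(y^*)-y^*\|\le|s-s^*|<\Lambda^{-11}r$. Hence $\Psi_s$ maps the complex ball $\|y-y^*\|\le r$ into itself and has a unique fixed point $y(s)$ in it.

The iterates of $\Psi_s$ from $y^*$ are holomorphic in $s$, are real for real $s$, and converge uniformly. So $y(s)$ is holomorphic and real for real $s$, and $y(s^*)=y^*$. Define $\varphi(s)=h(s,y(s))$. Part (a) follows from (R2).

For (b), let $y_k$ be the rounded iterates. Induction gives

$$\|y_k-y(s)\|\le2r(1-\Lambda^{-11})^k+\tau r .$$

Indeed, this bound keeps $y_k$ within $4r$ of $y^*$. There the contraction applies and, by (R1), the projection is inactive. Each step adds a rounding error of at most $\Lambda^{-11}\tau r$.

The final iterate is within $3r\tau$ of $y(s)$. Its value is therefore within $3\Lambda r\tau\le\tau/2$ of $\varphi(s)$. Evaluation adds at most $\tau/2$. ∎

**Lemma 4 (Global lower-level solution).** Let Assumption 2 hold, and let $\delta\in(0,1)$. For rational data and rational $\theta\in\Theta$, Algorithm 2 returns $\mu\in\mathcal U$ with $h(\mu)\le\min h+\delta$, so $q(\theta,\mu)\le\delta$. Its running time is polynomial in $n$, $2^B$, $\log(1/\delta)$ and the input length.

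*Proof.* Suppose first that $\theta$ is not strongly attractive. Then $h$ is convex on $\mathcal U$, by Assumption 2 or by the last statement of Lemma 5. Rounded values and gradients give affine minorants that are tight at the query point to any required precision. The volume argument in the proof of Theorem 2 then applies with $h$ and $\mathcal U$ in place of $F$ and $\Theta$.

Now let $\theta$ be strongly attractive, and fix a global minimizer $x^*=(s^*,y^*)$. Let $a$ be a grid point nearest to $s^*$. By (R1), it is not an endpoint of the grid.

*The starting point.* Round $x^*$ to a nearest point $\tilde x\in\mathcal G^N$ with $\tilde x_o=a$. Since $\nabla h(x^*)=0$, we have $\Delta(\tilde x)\le\Lambda N\omega^2/8$. Step 1 therefore gives

$$\Delta(a,y^a)\le\Lambda^2\omega^2/8+\omega^2\le\Lambda^2\omega^2/4 .$$

By Lemma 2, $\|y^a-y^*\|\le\Lambda^6\omega\le r$. The interval $J_a$ contains $s^*$ and lies within $2\omega<\varrho/2$ of it. So Lemma 3(b) applies to every call of Descend for this $a$.

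*Interpolation.* Cauchy's estimate gives $|\varphi^{(M+1)}|/(M+1)!\le\Lambda(2/\varrho)^{M+1}$ on $J_a$. The exact interpolant of $\varphi$ thus has error at most

$$\Lambda(4\omega/\varrho)^{M+1}\le\Lambda2^{-M}\le\delta/8 .$$

The $j$-th Lagrange basis polynomial is bounded on $J_a$ by $M^M/(j!(M-j)!)$. These bounds sum to $(2M)^M/M!\le6^M$. Errors of size $\tau$ in the data therefore add at most $\delta/8$. Hence $|p_a-\varphi|\le\delta/4$ on $J_a$, and

$$\varphi(s_a)\le\varphi(s^*)+5\delta/8 .$$

*Selection.* The candidate for this $a$ has computed value at most $h(x^*)+5\delta/8+\tau$. Every candidate lies in $\mathcal U$, and its computed value is within $\tau/2$ of its true value. So the returned point has $\Delta\le5\delta/8+2\tau\le\delta$.

*Cost.* The grid has at most $\Lambda^{24}$ points, and $\Lambda$ is polynomial in $n$ and $2^B$. In step 1, round $I$ at the grid points to within $\omega^2/(2N)$. This changes only separable terms, so submodularity is preserved and (F2) applies.

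Both $M$ and $\log(1/\tau)$ are $O(\log(\Lambda/\delta))$. Hence each call of Descend takes polynomially many steps at polynomial precision. Interpolation is rational linear algebra, and step 3 uses (F3). ∎

### Verification of regularity

**Lemma 5.** If $C_0$ is large enough in terms of the graphs $H_k$, the following hold for every $\theta\in\Theta$.

**(R1)** The function $h$ is strictly convex in each coordinate. For any values of the other coordinates, the minimizer in that coordinate lies in $[2\zeta,1-2\zeta]$. In particular, every global minimizer lies in $[2\zeta,1-2\zeta]^E$ and is stationary.

**(R2)** The function $h$ is holomorphic on $\mathcal D=\{z\in\mathbb C^E:\operatorname{dist}_\infty(z,\mathcal U)<\zeta/2\}$. On $\mathcal D$, the quantities $|h|$, $\|\nabla h\|$ and $\|\nabla^2h\|$ are at most $\Lambda$, and $\nabla^2h$ is $\Lambda$-Lipschitz.

**(R3)** If $\theta$ is strongly attractive, then $\partial_e\partial_{e'}h\le0$ on $\mathcal U$ for all $e\ne e'$, and $\partial_e\partial_{e'}h\le-1/\Lambda$ for adjacent $e,e'$.

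If all $\beta_k\ge0$ but $\theta$ is not strongly attractive, then $h$ is convex.

*Proof.* Let $P=\langle\theta,S(\cdot)\rangle$. It is affine in each coordinate. Each dyad lies in at most $2m_kn^{v_k-2}$ copies of $H_k$. On the unit polydisc, therefore,

$$|\partial_eP|\le2B,\qquad \sum_{e'}|\partial_e\partial_{e'}P|\le\sum_k2m_k^2|\beta_k|\le B,\qquad \sum_{e',e''}|\partial_e\partial_{e'}\partial_{e''}P|\le B. \tag{9}$$

Since $P(0)=0$, also $|P|\le2BN$.

For (R1), we have $\partial_e^2h=I''(x_e)+2\epsilon\ge4$. The coordinate minimizer solves

$$\log\frac{x_e}{1-x_e}=\partial_eP-2\epsilon x_e\in[-4B,4B].$$

Thus $\min(x_e,1-x_e)\ge e^{-4B}/2\ge2\zeta$.

For (R2), the set $\mathcal D$ is convex and lies in the unit polydisc. On it, $z_e$ and $1-z_e$ have real parts at least $\zeta/2$. So $I$ is holomorphic there, and $I$ and its first three derivatives are $O(\zeta^{-2})$. The operator norm of a complex symmetric matrix is at most its largest absolute row sum. Together with (9) and $B\le1/\zeta$, this bounds all the quantities in (R2) by $O(n^2\zeta^{-2})$.

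For (R3), the signs follow from $\beta_k\ge0$. Strong attraction gives $\beta_k>2/(\bar km_k^2)$ for some $k$. The graph $H_k$ is connected with at least two edges, so it contains a two-edge path. Hence any two adjacent dyads lie in at least $\binom{n-3}{v_k-3}\ge(n/v_k)^{v_k-3}$ copies of $H_k$. On $\mathcal U$ this gives

$$-\partial_e\partial_{e'}h\ge\beta_kv_k^{3-v_k}\zeta^{m_k-2}/n\ge1/\Lambda .$$

Finally, if $\sum_k2m_k^2|\beta_k|\le4$, then (9) and $\partial_e^2h\ge4$ make the Hessian diagonally dominant. So $h$ is convex. ∎
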